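# FULL-RANK LOCAL EXTREMIZERS AND RANK BOUNDS FOR SYMPLECTIC PSEUDOSPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the spectral radius of $e^\Omega A$, for a complex symplectic matrix $A$, over Hamiltonian matrices $\Omega$ of Frobenius norm at most $\varepsilon$. Guglielmi, Kressner and Lubich proved that the stationary points of their differential equation for this problem have rank at most 4 when $\varepsilon$ is small, and they observed rank 4 numerically also for large $\varepsilon$. We show that for every non-scalar $A$ and all sufficiently large $\varepsilon$ there is a local maximizer of full rank, and that an open set of initial values is attracted to stationary points of full rank. We prove that stationary points with nonzero Lagrange multiplier have rank at most $7\varepsilon^{2/3}+26$, and that the exponent is optimal for this class. In contrast, global maximizers whose spectral radius exceeds 1 and is attained by a simple eigenvalue have rank bounded by an absolute constant. Their rank is at most 4 once $\varepsilon$ exceeds an absolute threshold.

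**Key words.** Symplectic pseudospectrum, low-rank property, eigenvalue optimization, gradient system, matrix exponential.

**AMS subject classifications.** 15A18, 15A16, 65F15, 65K05

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$, $n=2d$, be symplectic:

$$A^*JA=J,\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.$$

A matrix $\Omega$ is Hamiltonian if $J\Omega$ is Hermitian. We write $\mathcal B_\varepsilon$ for the set of Hamiltonian matrices with $\|\Omega\|_F\le\varepsilon$. The eigenvalues of the matrices $e^\Omega A$ with $\Omega\in\mathcal B_\varepsilon$ form the symplectic $\varepsilon$-pseudospectrum of $A$, with perturbations measured in the tangent space. Its outermost points are found by maximizing the spectral radius

$$f(\Omega)=\rho(e^\Omega A),\qquad \Omega\in\mathcal B_\varepsilon .$$

For this purpose Guglielmi, Kressner and Lubich [GKL14] introduced the differential equation

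$$\dot\Omega=\int_0^1e^{s\Omega^*}Ge^{-s\Omega^*}\,ds-\gamma\Omega,\qquad G=\tfrac12(xy^*+Jyx^*J), \tag{1.1}$$

on the sphere $\|\Omega\|_F=\varepsilon$. Here $x$ and $y$ are unit left and right eigenvectors for a simple eigenvalue $\lambda$ of $e^\Omega A$, with $x^*y>0$, and $\gamma=\operatorname{Re}\operatorname{tr}(G^*\Omega)/\varepsilon^2$. We call a stationary point *regular* if $\gamma\ne0$. The extremizers characterized in [GKL14, Theorem 3.6] have $\gamma>0$.

If $\lambda$ issues from a simple eigenvalue of $A$ off the unit circle and $\varepsilon$ is small enough, then the stationary points have rank at most 4 [GKL14, Theorem 3.7]. The low-rank algorithm of that paper rests on this fact. Its Remark 3.1 reports rank 4 in all computations, including those with large $\varepsilon$. We ask how far the property extends:

(A) *Can a local maximizer of $f$ have large rank, and can (1.1) converge to points of large rank from an open set of initial values?*

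(B) *How large can the rank of a regular stationary point of norm $\varepsilon$ be?*

(C) *How large can the rank of a global maximizer be?*

Our main result, Theorem 3.1, answers (A) affirmatively for every $A$ that is not a multiple of the identity. For all sufficiently large $\varepsilon$ there is a local maximizer of rank $n$. It is not even approximately of low rank, since $n-1$ of its singular values are at least $\varepsilon/(2\sqrt n)$. For $A=J$ it suffices that $\varepsilon\ge Cn^4$ with an absolute constant $C$.

For (B), the largest rank over all $n$ and $A$ lies between $\varepsilon^{2/3}-2$ and $7\varepsilon^{2/3}+26$ (Theorems 4.2 and 4.3).

For (C), we assume that the maximal spectral radius exceeds 1 and is attained by a simple eigenvalue. The rank is then bounded independently of $n$, $A$ and $\varepsilon$, and it is at most 4 above an absolute threshold for $\varepsilon$ (Theorem 5.3).

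For additive perturbations such questions have a much simpler answer. A stationary point with nonzero multiplier is the projection of a rank-1 matrix onto the linear structure, whatever the size of $\varepsilon$. See [GL11, GL13, GKL15] for complex, real and Hamiltonian matrices, [GLS23] for general linear structures, and [NP26, Section 6] for the structured distance to singularity. In (1.1) the low-rank matrix is averaged along a flow generated by the unknown itself, and this argument is lost. Generic symplectic perturbations of prescribed rank are studied in [Me26]. We know of no published result on (A)–(C) beyond [GKL14].

The full-rank maximizers are caused by the symplectic structure. Simple imaginary eigenvalues of a Hamiltonian matrix cannot leave the imaginary axis under small Hamiltonian perturbations, a classical fact of Krein's stability theory [YS75]. We place the eigenvalues of $\Omega$ so that moving them a fixed distance along the axis decreases $f$. Within this trap, $f$ grows through nonnormality, and the best way to produce that growth uses all $n$ dimensions.

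Section 2 records two consequences of stationarity. Sections 3, 4 and 5 treat (A), (B) and (C), respectively.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and the constants in $O(\cdot)$ are absolute. An eigenvalue is *dominant* if it is simple and larger in modulus than all others. A vector $w$ is *isotropic* if $w^*Jw=0$. The eigenspaces of the Hermitian matrix $iJ$ for $\pm1$ are denoted by $\mathcal E_\pm$. We need the following elementary perturbation bound.

**Lemma 1.1.** *Let $R$ have rank 1 and trace $t$, and let $\|R\|,\|E\|\le\beta$. Every eigenvalue $z$ of $R+E$ satisfies $|z|\,|z-t|\le4\beta\|E\|$. If $16\beta\|E\|<|t|^2$, then $R+E$ has a dominant eigenvalue $z$, with $|z|>|t|/2$ and $|z-t|\le8\beta\|E\|/|t|$.*

*Proof.* For $z\ne0,t$ we have $(zI-R)^{-1}=z^{-1}(I+R/(z-t))$. The first claim follows from $\|E\|\,\|(zI-R)^{-1}\|\ge1$ and $|z-t|\le3\beta$. Under the additional assumption, no eigenvalue of $R+sE$, $0\le s\le1$, lies on the circle $|z|=|t|/2$. Hence exactly one lies outside it. ∎

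## 2. Stationary points

The integral in (1.1) equals $x^*y$ times the gradient of $\log|\lambda|$ in the real vector space of Hamiltonian matrices [GKL14, Section 3.1]. Up to a change of time, (1.1) is therefore the gradient flow of $\log|\lambda|$ on the sphere.

**Lemma 2.1.** *If $|\lambda|\ne1$ and the integral in (1.1) vanishes, then $y$ is an eigenvector of both $e^\Omega$ and $A$.*

*Proof.* The commutator of $\Omega^*$ with the integral is $e^{\Omega^*}Ge^{-\Omega^*}-G$. Hence $G^*$ commutes with $e^\Omega$. Since $|\lambda|\ne1$, both $x$ and $y$ are isotropic, and so

$$2G^*y=(x^*y)\,y,\qquad 2G^*Jx=-(x^*y)\,Jx .$$

As $G$ has rank at most 2, the vector $y$ spans an eigenspace of $G^*$. It is thus an eigenvector of $e^\Omega$, and $Ay=\lambda e^{-\Omega}y$ is a multiple of $y$. ∎

At a regular stationary point we set $F(s)=\gamma^{-1}e^{(s-1)\Omega}G^*e^{(1-s)\Omega}$. These matrices are Hamiltonian and have rank at most 2. Taking adjoints in (1.1) and using $F'=[\Omega,F]$, we obtain

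$$\Omega^*=\int_0^1F(s)\,ds,\qquad [\Omega,\Omega^*]=F(1)-F(0). \tag{2.1}$$

Since $\operatorname{tr}G=0$, every regular stationary point has trace zero.

## 3. Local maximizers of full rank

Let

$$\mu=\max\{|w^*JAw|:\ \|w\|=1,\ w^*Jw=0\},\qquad \chi=\|A\|/\mu\ge1 .$$

We have $\mu>0$ unless $A$ is a multiple of $I$. Indeed, suppose that $\mu=0$, and test with $w_++e^{i\phi}w_-$ for all $\phi$ and all unit vectors $w_\pm\in\mathcal E_\pm$. With respect to $\mathcal E_+\oplus\mathcal E_-$, the off-diagonal blocks of $JA$ then vanish and its diagonal blocks are opposite multiples of the identity. Thus $JA$ is a multiple of $J$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let the symplectic matrix $A$ of order $n$ not be a multiple of $I$, and let $\varepsilon\ge C\chi^2n^4$. Then $f$ has a local maximizer $\Omega_\star$ on $\mathcal B_\varepsilon$, not necessarily strict, such that:*

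1. *$\|\Omega_\star\|_F=\varepsilon$, the matrix $e^{\Omega_\star}A$ has a dominant eigenvalue $\lambda$ with $|\lambda|>1$, and $\Omega_\star$ is a stationary point of (1.1) with $\gamma>0$.*
2. *$\Omega_\star$ has rank $n$, and its $n-1$ largest singular values are at least $\varepsilon/(2\sqrt n)$.*
3. *Every solution of (1.1) for the dominant eigenvalue that starts on the sphere sufficiently close to $\Omega_\star$ converges to a regular stationary point with property 2.*

For $A=J$ we have $\chi=1$. Local maximizers of norm $\varepsilon$ can therefore have rank of order $\varepsilon^{1/4}$. The proof occupies the rest of this section.

### 3.1. Choice of the spectrum

Put $m=n-1$, which is odd, and $L=Km^2$, with a large absolute constant $K$. We start from the Chebyshev points

$$\xi_j=L\cos(j\pi/m),\qquad j=0,\dots,m.$$

Choose $\hat\omega_j\in(-1)^j\frac\pi2+2\pi\mathbb Z$ with $|\hat\omega_j-\xi_j|\le\pi$ and $\hat\omega_{m-j}=-\hat\omega_j$. Then $e^{i\hat\omega_j}=i(-1)^j$. The same alternation of phases is familiar from perfect state transfer in spin chains [Ka10].

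For $\theta$ in

$$\Theta=\Big\{\theta\in\mathbb R^n:\ \sum_j\theta_j=0,\ \max_j|\theta_j|\le1\Big\}$$

we set $\omega_j=\hat\omega_j+\theta_j$. These numbers are nonzero, their sum is zero, and $|\omega_j-\xi_j|<5$. Define

$$W=\frac{2^{m-1}}{L^m},\qquad p_j=\frac1W\prod_{k\ne j}\frac1{|\omega_j-\omega_k|},\qquad D(\theta)=\sum_{j=0}^mp_je^{i\theta_j}.$$

**Lemma 3.2.** *If $K$ is a sufficiently large absolute constant, then for all $\theta\in\Theta$ the $\omega_j$ are strictly decreasing and $|\sum_jp_j-1|\le1/(200n)$. Moreover,*

$$D(0)\ge1-\frac1{200n},\qquad |D(\theta)|\le1-\frac1{40n}\quad\text{if }\max_j|\theta_j|=1 .$$

*Proof.* For $\alpha,\phi\in[0,\pi]$ we have

$$|\cos\alpha-\cos\phi|=2\sin\tfrac{\alpha+\phi}2\,\sin\tfrac{|\alpha-\phi|}2,\qquad \sin\tfrac{\alpha+\phi}2\ge\max\big\{\sin\tfrac{|\alpha-\phi|}2,\ \tfrac12\sin\alpha\big\}. \tag{3.1}$$

Hence $|\xi_j-\xi_k|\ge2K(j-k)^2$. The $\omega_j$ are therefore ordered like the $\xi_j$, and each product in the definition of $p_j$ differs from its value at the Chebyshev points by a factor $1+O(1/K)$. That value is $W/m$ for $0<j<m$ and $W/(2m)$ for $j=0,m$ [Tr13, Chapter 5]. Thus

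$$\frac1{3n}\le p_j\le\frac3n .$$

Let $T_m$ be the Chebyshev polynomial. The $m$th divided difference of $T_m(\cdot/L)$ equals its leading coefficient $W$, which gives

$$\sum_jp_j\,(-1)^jT_m(\omega_j/L)=1. \tag{3.2}$$

For $0<j<m$, write $\omega_j=L\cos\phi_j$ and $j'=\min(j,m-j)$. By (3.1), $m\phi_j-j\pi=O(1/(Kj'))$, so that

$$(-1)^jT_m(\omega_j/L)=\cos(m\phi_j-j\pi)=1+O\big((Kj')^{-2}\big).$$

For $j=0,m$ the left-hand side is $1+O(1/K)$, because $T_m(1+t)=1+O(m^2|t|)$ for $|t|\le m^{-2}$. Summing these errors in (3.2) yields $\sum_jp_j=1+O(1/(Kn))$. This proves the claims about $\sum_j p_j$ and $D(0)$.

Finally, $1-\cos t\ge t^2/3$ for $|t|\le2$, and therefore

$$\Big(\sum_jp_j\Big)^2-|D(\theta)|^2=\sum_{j,k}p_jp_k\big(1-\cos(\theta_j-\theta_k)\big)\ge\frac2{27n}\sum_j\theta_j^2 .$$

If $\max_j|\theta_j|=1$, we obtain $|D(\theta)|^2\le(1+\frac1{200n})^2-\frac2{27n}\le1-\frac1{20n}$. ∎

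### 3.2. The exponential on this spectral set

We now fix $K$ and introduce

$$a=\frac\varepsilon{\sqrt m},\qquad \delta=\frac{nL}\varepsilon,\qquad \sigma=Wa^m\mu .$$

The assumption on $\varepsilon$ gives

$$\delta\chi^2\le\frac K{Cn}, \tag{3.3}$$

and $C$ is taken sufficiently large from here on. For a matrix $\Omega$ we write $Q(z)=\operatorname{adj}(zI-\Omega)$.

**Lemma 3.3.** *Let $\Omega\in\mathcal B_\varepsilon$ have the eigenvalues $i\omega_0,\dots,i\omega_m$ for some $\theta\in\Theta$. Then $Q_0=Q(i\omega_0)$ has rank 1, and*

$$\|Q_0\|\le a^m\big(1+O(\delta^2)\big),\qquad \|Q(0)-Q_0\|=O(\delta a^m), \tag{3.4}$$

$$e^\Omega=i^{1-m}W\big(D(\theta)Q_0+O(\delta a^m)\big), \tag{3.5}$$

$$|\operatorname{tr}(Q_0A)|\le\mu\|Q_0\|+O(\delta a^m\|A\|). \tag{3.6}$$

*Proof.* The norm of $Q(z)$ is the product of the $m$ largest singular values of $zI-\Omega$. Since $\operatorname{tr}\Omega=0$, the inequality of arithmetic and geometric means gives

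$$\|Q(z)\|\le\Big(\frac{\varepsilon^2+n|z|^2}m\Big)^{m/2}\le a^m\exp\Big(\frac{n^2|z|^2}{2\varepsilon^2}\Big).$$

Cauchy's estimate on the disk $|z|\le\varepsilon/n$ shows that $Q$ varies by $O(\delta a^m)$ on the disk $|z|\le2L$, which contains all $i\omega_j$. This proves (3.4). It also proves (3.5), because the spectral decomposition of $e^\Omega$ reads

$$e^\Omega=\sum_j\frac{e^{i\omega_j}Q(i\omega_j)}{\prod_{k\ne j}(i\omega_j-i\omega_k)}=i^{1-m}W\sum_jp_je^{i\theta_j}Q(i\omega_j).$$

Let $v$ be a unit eigenvector for the simple eigenvalue $i\omega_0$. Then $Jv$ is a left eigenvector, so $Q_0=\zeta vv^*J$ with $|\zeta|=\|Q_0\|>0$. We have

$$|\zeta|\,|v^*Jv|=|\operatorname{tr}Q_0|=\prod_{k\ne0}|\omega_0-\omega_k|\le(3L)^m=O(\delta a^m).$$

Write $v=v_+\cos\phi+v_-\sin\phi$ with unit vectors $v_\pm\in\mathcal E_\pm$ and $0\le\phi\le\pi/2$. The distance from $v$ to the isotropic unit vector $(v_++v_-)/\sqrt2$ is at most $|\phi-\pi/4|\le|\cos2\phi|=|v^*Jv|$. Hence $|v^*JAv|\le\mu+2\|A\|\,|v^*Jv|$, and (3.6) follows. ∎

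The next lemma shows that (3.6) is nearly attained.

**Lemma 3.4.** *There is $\hat\Omega\in\mathcal B_\varepsilon$ with the eigenvalues $i\hat\omega_0,\dots,i\hat\omega_m$ for which $|\operatorname{tr}(Q_0A)|\ge a^m(\mu-O(\delta\|A\|))$.*

*Proof.* By the symmetry of the $\hat\omega_j$,

$$\prod_j(z-\hat\omega_j)=z^n+\sum_{k=1}^dq_kz^{n-2k},\qquad |q_k|\le(2nL^2)^k. \tag{3.7}$$

With $b=a(1-\delta^2/n)$, define the real matrix

$$T=b\sum_{j=1}^{n-1}e_je_{j+1}^T-\sum_{k=1}^dq_kb^{1-2k}\,e_{d+k}e_{d+1-k}^T .$$

Its directed graph has one cycle for each $k$, of length $2k$ and weight $-q_k$. All these cycles pass through the vertex $d$. The characteristic polynomial of $T$ is therefore (3.7). Since $nL^2/a^2\le\delta^2$, we also have

$$\|T\|_F^2=mb^2+O(\delta^4a^2)\le\varepsilon^2 .$$

Let $P$ be the permutation matrix that reverses the order of the coordinates. Then $PT$ is symmetric. Let $w$ be an isotropic unit vector attaining $\mu$. The components of $e_1$ in the two eigenspaces of $P$ have equal norm, and so do those of $w$ in $\mathcal E_\pm$. Hence there is a unitary matrix $U$ with $UPU^*=iJ$ and $Ue_1=w$. Consequently $Ue_n=iJw$. The matrix $\hat\Omega=iUTU^*$ lies in $\mathcal B_\varepsilon$, because $J\hat\Omega=UPTU^*$ is Hermitian.

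The $(1,n)$ entry of $\operatorname{adj}(zI-T)$ has modulus $b^m\ge a^m(1-\delta^2)$. On the other hand, $\|Q_0\|_F=\|Q_0\|\le a^m(1+O(\delta^2))$. The remaining entries of $U^*Q_0U$ thus have Frobenius norm $O(\delta a^m)$. It follows that $Q_0=\zeta ww^*J+O(\delta a^m)$ with $|\zeta|=a^m$, which gives the claim. ∎

### 3.3. An invariant region

*Proof of Theorem 3.1.* The trace of a Hamiltonian matrix is imaginary. Passing to the trace-free part therefore preserves both $f$ and membership in $\mathcal B_\varepsilon$. Let $\mathcal T$ be the compact set of all $\Omega\in\mathcal B_\varepsilon$ whose trace-free part has the eigenvalues $i(\hat\omega_j+\theta_j)$ for some $\theta\in\Theta$. Set

$$\mathcal K=\Big\{\Omega\in\mathcal T:\ f(\Omega)\ge\Big(1-\frac1{80n}\Big)\sigma\Big\}.$$

*Step 1: The set $\mathcal K$ is nonempty and avoids the boundary of $\Theta$.* For trace-free $\Omega\in\mathcal T$, Lemma 3.3 gives $e^\Omega A/\sigma=R+E$. Here $R$ has rank 1, $\|R\|=O(\chi)$, $\|E\|=O(\delta\chi)$, and

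$$|\operatorname{tr}R|=|D(\theta)|\,\frac{|\operatorname{tr}(Q_0A)|}{a^m\mu}\le|D(\theta)|\,\frac{\|Q_0\|}{a^m}+O(\delta\chi). \tag{3.8}$$

Suppose that $f(\Omega)/\sigma$ or $|\operatorname{tr}R|$ is at least $1/2$. By Lemma 1.1, $e^\Omega A$ then has a dominant eigenvalue, and

$$f(\Omega)/\sigma=|\operatorname{tr}R|+O(\delta\chi^2). \tag{3.9}$$

By (3.3), the error terms are arbitrarily small multiples of $1/n$. Lemmas 3.2 and 3.4 show that $f(\hat\Omega)>(1-\frac1{80n})\sigma$. Lemma 3.2 together with (3.4), (3.8) and (3.9) shows that $\max_j|\theta_j|<1$ everywhere on $\mathcal K$.

The spectrum of a Hamiltonian matrix is symmetric about the imaginary axis. Simple imaginary eigenvalues therefore remain imaginary under small Hamiltonian perturbations. We conclude that

$$\mathcal T\text{ is a neighborhood of }\mathcal K\text{ relative to }\mathcal B_\varepsilon. \tag{3.10}$$

*Step 2: The gradient does not vanish on $\mathcal K$.* On $\mathcal K$ the dominant eigenvalue satisfies

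$$|\lambda|\ge\frac\sigma2=\frac\mu4\Big(\frac{2a}L\Big)^m\ge\frac\mu{2\delta}>\|A\|\ge1 .$$

All eigenvalues of $e^\Omega$ have modulus 1. If the gradient vanished, Lemma 2.1 would thus give $|\lambda|\le\|A\|$, a contradiction.

Let $\Omega_\star$ maximize $f$ on the compact set $\mathcal K$. By (3.10) it is a local maximizer on $\mathcal B_\varepsilon$. Since the gradient is nonzero, $\Omega_\star$ lies on the sphere and is stationary with $\gamma>0$. This is statement 1.

*Step 3: Every stationary point in $\mathcal K$ has property 2.* Such a point is regular by Step 2, and hence has trace zero. Its eigenvalues are then the nonzero numbers $i\omega_j$, so its rank is $n$.

From (3.8) and (3.9) we get $\|Q_0\|\ge0.98\,a^m$, and from (3.4) we get $\|Q(0)\|\ge0.9\,a^m$. Let $s_1\ge\dots\ge s_m$ be the $m$ largest squared singular values of $\Omega/a$. Since their sum is at most $m$,

$$0.81\le s_1\cdots s_m\le s_m\exp\sum_{j<m}(s_j-1)\le e\,s_m .$$

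Thus $s_m>1/4$, which proves the bound on the singular values.

*Step 4: Convergence.* All points of the sphere close to $\Omega_\star$ belong to $\mathcal K$. A solution starting there remains in $\mathcal K$, by (3.10) and the monotonicity of $|\lambda|$. The function $\log|\lambda|$ is real analytic near $\mathcal K$, and $x^*y$ is bounded away from zero on $\mathcal K$. By Łojasiewicz's theorem [Ło84], a gradient trajectory of a real analytic function that remains in a compact subset of an analytic Riemannian manifold converges to a critical point. Steps 2 and 3 apply to the limit. ∎

**Remark 3.1.** Scalar matrices must be excluded when $n\ge4$. For such $A$ and a simple eigenvalue $\lambda$ off the unit circle, $x$ and $y$ are left and right eigenvectors of $\Omega$. Then $G$ commutes with $\Omega^*$, and stationary points satisfy $\gamma\Omega=G\neq0$. They have rank 2.

**Remark 3.2.** The proof gives $f(\Omega_\star)\le2\sigma\le\varepsilon^{n-1}\|A\|$. By Lemma 5.1 below, the global maximum is at least $e^{\varepsilon/2}\|A\|$ for large $\varepsilon$. For every fixed non-scalar $A$ and large $\varepsilon$, equation (1.1) thus underestimates the pseudospectral radius by a factor exponential in $\varepsilon$ on an open set of initial values.

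## 4. The largest rank of a regular stationary point

### 4.1. Upper bound

The size of $F(s)$ in (2.1) is not controlled by $\Omega$, since eigenvalues of $\Omega$ may differ by nonzero multiples of $2\pi i$. We avoid this difficulty by replacing the integral with a quadrature sum. The sum has low rank, and the Euler–Maclaurin formula expresses its error through the commutator $[\Omega,\Omega^*]$. To estimate the error we use a form of Carleman's resolvent inequality [Ca21].

**Lemma 4.1.** *If $\rho(T)\le1$ and $\|T\|_F^2\le\eta$, then $\|T^j\|\le2^{j+1}e^{(1+\eta)/2}$ for all $j\ge0$.*

*Proof.* Let $T$ be of order $r$ and in Schur form, with diagonal part $\Lambda$. For $|z|=2$ we have $zI-T=(zI-\Lambda)(I-V)$, where $\|(zI-\Lambda)^{-1}\|\le1$ and $V$ is strictly triangular with $\|V\|_F^2\le\eta$. The squared singular values $s_1\ge\dots\ge s_r$ of $I-V$ have product 1 and sum at most $r+\eta$. Hence

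$$s_r^{-1}=\prod_{j<r}s_j\le\exp\sum_{j<r}(s_j-1)\le e^{1+\eta}.$$

Cauchy's integral formula on $|z|=2$ completes the proof. ∎

**Theorem 4.2.** *For every symplectic matrix $A$ and every $\varepsilon>0$, each regular stationary point of (1.1) satisfies*

$$\operatorname{rank}\Omega\le7\varepsilon^{2/3}+26 .$$

*Proof.* For a positive integer $N$ put

$$X=\frac\Omega N,\qquad \eta=\frac{\varepsilon^2}{N^2},\qquad \Gamma=\frac1{N^2}\sum_{j=0}^{N-1}F\Big(\frac jN\Big),\qquad Z=[X,X^*].$$

By (2.1),

$$X^*=\int_0^1e^{sX}\Gamma e^{-sX}ds,\qquad \operatorname{rank}\Gamma\le2N,\qquad \operatorname{rank}Z\le4,\qquad \|Z\|\le\eta. \tag{4.1}$$

Let $\mathcal V$ and $\mathcal U$ be the spectral subspaces of $X$ and $X^*$, respectively, for the eigenvalues of modulus at most 1. By Schur's inequality, each has codimension at most $\eta$. With orthonormal bases $V$ and $U$ we have $XV=VX_V$ and $U^*X=X_UU^*$. Lemma 4.1 applies to $X_V$ and $X_U$.

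The map $\mathcal S(Y)=X_UY-YX_V$ has spectral radius at most 2. With $\varphi(z)=(e^z-1)/z$, we obtain from (4.1)

$$U^*X^*V=\varphi(\mathcal S)(U^*\Gamma V),\qquad \mathcal S(U^*X^*V)=U^*ZV .$$

Write $1/\varphi(z)=1+z\beta(z)$, where $\beta$ is analytic for $|z|<2\pi$, and expand $\beta(z-z')=\sum_{j,k}\beta_{jk}z^jz'^k$. The Bernoulli series gives

$$\sum_{j,k}|\beta_{jk}|\,2^j4^k=\frac12+\frac{1-3\cot3}6<4.2 .$$

Inverting $\varphi(\mathcal S)$, we arrive at the absolutely convergent expansion

$$U^*\Gamma V=U^*X^*V+\sum_{j,k\ge0}\beta_{jk}\,U^*X^jZX^kV. \tag{4.2}$$

Let $p=\lceil2\eta\rceil+5$, and consider a vector $u$ with

$$u\in\mathcal U\cap\mathcal V,\qquad \Gamma u=0,\qquad ZX^ku=0\quad(0\le k<p). \tag{4.3}$$

Then $b=X^*u$ lies in $\mathcal U$ and $Xu$ lies in $\mathcal V$. Moreover $\|Xu\|=\|b\|$, because $Zu=0$. Testing (4.2) with $b$ on the left and $u$ on the right yields

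$$\|b\|^2\le\sum_{j\ge0,\ k\ge p}|\beta_{jk}|\,\|b^*X^j\|\,\|Z\|\,\|X^{k-1}(Xu)\|\le8.4\,\eta\,e^{1+\eta}\,2^{-p}\,\|b\|^2 .$$

Since $\eta e^\eta\le4^\eta$, the factor on the right is at most $8.4e/32<1$. Hence $b=0$ and $\Omega u=0$.

The conditions (4.3) define a subspace of codimension at most $2\eta+2N+4p$. Therefore

$$\operatorname{rank}\Omega\le2N+10\,\varepsilon^2/N^2+24 .$$

The choice $N=\lceil(10\varepsilon^2)^{1/3}\rceil$ gives the result. ∎

### 4.2. A matching example

**Theorem 4.3.** *For every even $n\ge2$ and every $\varepsilon\ge n^{3/2}$ there is a symplectic matrix $A$ of order $n$ for which (1.1) has a stationary point of norm $\varepsilon$ and rank $n$, with $\gamma>0$ and dominant eigenvalue $\lambda=2$.*

*Proof.* For $t>0$ let

$$\Lambda=\operatorname{diag}\big(t+\pi i(2j-d-1)\big)_{j=1}^d,\qquad \Omega=\operatorname{diag}(\Lambda,-\Lambda^*).$$

This Hamiltonian matrix is nonsingular, and $\|\Omega\|_F^2=nt^2+\pi^2n(n^2-4)/12$. We can thus choose $t$ so that $\|\Omega\|_F=\varepsilon$.

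Let $g=(1,\dots,1)^T\in\mathbb C^d$ and $h=\Lambda g$, so that $h^*g=dt>0$. Set

$$B=I+\frac{gh^*}{dt},\qquad A=e^{-\Omega}\operatorname{diag}(B,B^{-*}).$$

Then $e^\Omega A$ has the dominant eigenvalue 2. Its eigenvectors $x$ and $y$ can be taken as positive multiples of $\binom h0$ and $\binom g0$, and $G$ is a positive multiple of $\operatorname{diag}(hg^*,-gh^*)$.

Distinct diagonal entries of $\Lambda$ differ by nonzero multiples of $2\pi i$. The integral in (1.1) therefore equals the diagonal part of $G$, which is a positive multiple of $\Omega$. ∎

## 5. Global maximizers

For large $\varepsilon$, a global maximizer must spend almost all of its norm on exponential growth in one direction. We show that this forces the rank to be at most 4. In this section $\tau=\varepsilon/\sqrt2$. For an isotropic unit vector $w$ we set

$$H_w=ww^*-(Jw)(Jw)^*.$$

This matrix is Hermitian and Hamiltonian, with nonzero eigenvalues $\pm1$.

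**Lemma 5.1.** *For each $\delta\in(0,1)$ there is $\tau_\delta$, independent of $n$ and $A$, such that $\max_{\mathcal B_\varepsilon}f\ge e^{(1-\delta)\tau}\|A\|$ whenever $\tau\ge\tau_\delta$.*

*Proof.* Choose a unit vector $v$ with $|v^*Av|\ge\|A\|/2$. Splitting $v$ along $\mathcal E_\pm$ shows that it lies in a plane with an orthonormal basis $w,Jw$. Some entry of the compression of $A$ in this basis has modulus at least $\|A\|/4$. After replacing $w$ by $Jw$ if necessary, that entry is in the first row. For a suitable choice of $s=\pm\delta$, the projector $P=(w+sJw)w^*$ then satisfies $|\operatorname{tr}(PA)|\ge\delta\|A\|/4$.

Let $H$ act as $\left(\begin{smallmatrix}1&0\\2s&-1\end{smallmatrix}\right)$ in this basis and as zero on the orthogonal complement. It is Hamiltonian, and $t=\varepsilon/\|H\|_F\ge(1-\delta^2)\tau$. Since $e^{tH}=e^tP+O(1)$, Lemma 1.1 gives $f(tH)\ge e^t\delta\|A\|/8$ once $t$ exceeds a bound depending only on $\delta$. The claim follows because $\delta^2<\delta$. ∎

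**Lemma 5.2.** *There are absolute constants $\delta_0,\tau_0>0$ such that every regular stationary point with $\tau\ge\tau_0$ and $\|\Omega-\tau H_w\|\le\delta_0\tau$, for some isotropic unit vector $w$, has rank at most 4.*

*Proof.* We may assume $n>4$.

*Step 1: A subspace of dimension at most 4.* For $k=0,1$ write $JF(k)=Y_kM_kY_k^*$, with $Y_k\in\mathbb C^{n\times2}$ and $M_k$ Hermitian and nonsingular. By (2.1), $F(1)-F(0)$ is Hermitian and Hamiltonian, so it anticommutes with $J$. Hence $JF(0)$ and $JF(1)$ have the same compression to $\mathcal E_+$.

If the projection of one $Y_k$ onto $\mathcal E_+$ has rank 2, then this compression has rank 2, and the projections of $Y_0$ and $Y_1$ have the same range. Otherwise both projections have rank at most 1. In either case they span a space of dimension at most 2. The same holds for $\mathcal E_-$.

The sum $\mathcal W$ of these two spaces is $J$-invariant and has dimension at most 4. For $u\perp\mathcal W$ we have, using (2.1) for the last identity,

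$$F(k)u=0,\quad u^*F(k)=0\quad(k=0,1),\qquad \|\Omega u\|=\|\Omega^*u\|. \tag{5.1}$$

It remains to show that $\Omega u=0$.

*Step 2: A factorization of $F$.* The spectral projectors of $\Omega/\tau$ for the eigenvalues near $1$, $-1$ and $0$ differ from those of $H_w$ by $O(\delta_0)$. Hence there is a matrix $S$, within $O(\delta_0)$ of a unitary matrix, such that

$$S^{-1}\Omega S=\operatorname{diag}(\Omega_1,\Omega_2,\Omega_3)$$

with scalars $\Omega_1,\Omega_2$. Both this matrix and $S^{-1}\Omega^*S$ equal $\tau(\operatorname{diag}(1,-1,0)+O(\delta_0))$. Put $\Phi=S^{-1}F(\frac12)S$. In blocks, (2.1) becomes

$$(S^{-1}\Omega^*S)_{jk}=\int_{-1/2}^{1/2}e^{s\Omega_j}\Phi_{jk}e^{-s\Omega_k}\,ds .$$

In particular, $\Phi_{11}$ and $-\Phi_{22}$ are $\tau(1+O(\delta_0))$.

For $j\ne k$, one of $\Omega_j,\Omega_k$ is a scalar. The integral then multiplies $\Phi_{jk}$, on the left or on the right, by $M^{-1}(e^{M/2}-e^{-M/2})$, where $M=c\tau(I+O(\delta_0))$ and $c\in\{1,2\}$. The inverse of this factor is $Me^{-M/2}(I-e^{-M})^{-1}$. For small $\delta_0$ and large $\tau_0$ we conclude that

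$$\|\Phi_{jk}\|\le e^{-2\tau/5}\quad(j\ne k),\qquad \|e^{s\Omega_3}\|\le e^{\tau/20}\quad(|s|\le\tfrac12).$$

The leading $2\times2$ block $\Phi_0$ of $\Phi$ thus satisfies $\|\Phi_0\|=O(\tau)$ and $\|\Phi_0^{-1}\|\le1$. Since $\Phi$ has rank at most 2, we obtain $F(s)=U(s)\Phi_0V(s)$ with

$$U(s)=e^{(s-1/2)\Omega}S\begin{pmatrix}I_2\\U_3\end{pmatrix},\qquad V(s)=\begin{pmatrix}I_2&V_3\end{pmatrix}S^{-1}e^{(1/2-s)\Omega},$$

where $\|U_3\|,\|V_3\|=O(e^{-2\tau/5})$.

*Step 3: The estimate.* Let $u\perp\mathcal W$ and $b=\Omega^*u$. By (5.1), $u^*U(s)$ and $V(s)u$ vanish at $s=0$ and $s=1$. Their derivatives $b^*U(s)$ and $-V(s)\Omega u$ therefore have mean zero on $[0,1]$.

By Step 2, each component of these derivatives has the form $\alpha e^{\nu s}+O(e^{-\tau/3}\|b\|)$, with a constant $\alpha$ and $\nu\in\{\pm\Omega_1,\pm\Omega_2\}$. Since $|\nu|\le2|\operatorname{Re}\nu|$,

$$\int_0^1|e^{\nu s}|\,ds\le2\,\Big|\int_0^1e^{\nu s}\,ds\Big| .$$

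Because the means vanish, both derivatives have $L^1$ norm $O(e^{-\tau/3}\|b\|)$. The same bound then holds for $\max_s\|V(s)u\|$. Consequently

$$\|b\|^2=\int_0^1b^*U(s)\,\Phi_0\,V(s)u\,ds=O(\tau e^{-2\tau/3})\,\|b\|^2 .$$

For large $\tau_0$ this forces $b=0$, and hence $\Omega u=0$. ∎

**Theorem 5.3.** *There are absolute constants $\varepsilon_0$ and $r_0$ with the following property. Let $A$ be symplectic, and let $\Omega$ be a global maximizer of $f$ on $\mathcal B_\varepsilon$. Assume that $e^\Omega A$ has a simple eigenvalue $\lambda$ with $|\lambda|=f(\Omega)>1$. Then $\operatorname{rank}\Omega\le r_0$. If $\varepsilon\ge\varepsilon_0$, then $\operatorname{rank}\Omega\le4$.*

*Proof.* We first show that for $0\le\delta<1$,

$$\|e^\Omega\|\ge e^{(1-\delta)\tau}\quad\Longrightarrow\quad\|\Omega-\tau H_w\|_F\le2\sqrt\delta\,\tau\ \text{ for some isotropic unit vector }w. \tag{5.2}$$

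Indeed, the largest eigenvalue $h$ of the Hermitian part of $\Omega$ satisfies $e^h\ge\|e^\Omega\|$. Let $w$ be a unit eigenvector for $h$. The Hermitian part anticommutes with $J$, so $Jw$ is an eigenvector for $-h$, and $w$ is isotropic. Thus $\|\Omega-\tau H_w\|_F^2\le4\tau^2-4\tau h\le4\delta\tau^2$.

Suppose that the gradient of $\log|\lambda|$ vanishes at $\Omega$. By Lemma 2.1, $Ay=\alpha y$ and $e^\Omega y=(\lambda/\alpha)y$ for some $\alpha\ne0$. The competitor $\tau H_y\in\mathcal B_\varepsilon$ produces the eigenvalue $e^\tau\alpha$. Optimality gives $\|e^\Omega\|\ge|\lambda/\alpha|\ge e^\tau$, and (5.2) with $\delta=0$ shows that $\Omega$ has rank 2.

Otherwise $\Omega$ lies on the sphere and is a regular stationary point. Apply Lemma 5.1 with $\delta=\delta_0^2/4$, and use $f(\Omega)\le\|e^\Omega\|\,\|A\|$. For $\varepsilon$ at least some absolute constant $\varepsilon_0$, (5.2) and Lemma 5.2 give $\operatorname{rank}\Omega\le4$. For $\varepsilon<\varepsilon_0$, Theorem 4.2 gives the bound $r_0=7\varepsilon_0^{2/3}+26$. ∎

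**Remark 5.1.** Two questions remain open here. We have not shown that $r_0=4$ is admissible in Theorem 5.3. Moreover, the exponent $2/3$ is proved optimal for regular stationary points only. For those that are also local maximizers, Theorems 3.1 and 4.2 place the growth exponent of the largest rank between $1/4$ and $2/3$.
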